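\documentclass{article}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\favg}{\tilde f_{avg}}
\newcommand{\pig}{\pi^{\mathrm g}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Adaptive Influence Maximization with Myopic Feedback:\\
A Counterexample and a Short Proof of the Sharp Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the \emph{myopic adaptive greedy policy} of Salha, Tziortziotis and Vazirgiannis, which seeds one node per time step in order to maximize the cumulative number of active nodes. Their main theorem states that the policy is a $(1-1/e)$-approximation. We cannot give a simpler proof of that statement, because it is false: it fails on the disjoint union of a star and a tree, for every horizon $T\ge4$ and budget $2\le k\le T$. We give instead a short, self-contained proof that the policy is a $1/2$-approximation, and this constant is the best possible. The same argument recovers the factor $1-1/e$ against the optimum for horizon $T-k+1$. The adaptive submodularity inequality, which takes up most of the original proof, follows in three sentences from a shift in time.
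\end{abstract}

\section{Introduction}

A company that gives its product to a few customers hopes that they will persuade their friends to buy it. Influence maximization (IM) asks which $k$ customers, or \emph{seeds}, to choose. \citet{KKT03} showed that the expected spread in the \emph{independent cascade} (IC) model is monotone and submodular. Greedy selection therefore achieves a fraction $1-1/e$ of the optimum \citep{NWF78}.

In \emph{adaptive} IM, each seed may depend on what earlier seeds have achieved. \citet{GK11} extended the factor $1-1/e$ to this setting when every cascade is observed to its end before the next choice. Their tool, \emph{adaptive submodularity}, fails under \emph{myopic feedback}, where only one step of the cascade is seen. For the standard IC model with myopic feedback, the ratio of the adaptive greedy policy is at least $1-1/\sqrt e$ \citep{DPV21} and at most $(e^2+1)/(e+1)^2$ \citep{PC19}. Deadlines cause further difficulties, studied by \citet{VL16} and \citet{TWDL20}.

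\citet{STV18} changed both the diffusion and the objective. In their model, active nodes try again at every step, and the utility adds up the numbers of active nodes at times $1,\dots,T$. Their Theorem~1 asserts that the greedy policy $\pig$ and the optimal policy $\pi^*$ have expected utilities satisfying
\begin{equation}\label{eq:claimed}
\favg(\pig)\ \ge\ (1-1/e)\,\favg(\pi^*).
\end{equation}
The negative results above concern other models, and we know of no earlier refutation of \eqref{eq:claimed}.

\medskip\noindent\textbf{Our contribution}
We show that \eqref{eq:claimed} is false, and we prove what holds in its place. A single charging lemma gives the factor $1/2$ against $\pi^*$, and the factor $1-1/e$ against policies that start $k-1$ steps late (Theorem~\ref{thm:main}). Deterministic examples show that $1/2$ cannot be replaced by a larger constant (Theorem~\ref{thm:counter}). Together with Appendix~A, they settle the original statement: \eqref{eq:claimed} holds on all graphs if and only if $k=1$ or $T\le3$. No proof below relies on an outside result.

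The ways of summing marginal gains are classical. The factor $1/2$ follows the analysis of the locally greedy algorithm by \citet{FNW78}; related adaptive versions are due to \citet{CF09}, \citet{GK11m} and \citet{Tang20}. The recursion for $1-1/e$ is that of \citet{NWF78}. The layered graph and its Markov property come from \citet{STV18}, who build on \citet{KKT03}. What we add is the counterexample, the time-shift proof of Lemma~\ref{lem:shift}, and the resulting direct analysis of this model.

\section{Preliminaries}

An instance consists of a finite directed graph $\mathcal G=(\CV,\mathcal E)$, probabilities $p_{uv}\in[0,1]$ on its edges, a horizon $T$ and a budget $1\le k\le T$. In \citet{STV18}, the pseudocode has $k=T$ and the experiments have $k=T-1$.

The \emph{modified IC model} runs as follows. At time $t$, the policy sees which nodes are active and may choose a seed, which becomes active at once. Then every edge $(u,v)$ with $u$ active succeeds with probability $p_{uv}$, independently of all other attempts. A success makes $v$ active at time $t+1$. Active nodes stay active. The feedback is myopic in that the diffusion advances by only one step between decisions. Policies may also use the outcomes of past attempts.

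Let $\CS$ be a set of seeds with their seeding times, and let $\Phi$ record the outcomes of all possible attempts. If $\sigma_t(\CS,\Phi)$ denotes the active set at time $t$, the utility is
\[
\tilde f(\CS,\Phi)=\sum_{t=1}^T|\sigma_t(\CS,\Phi)|.
\]
Its expectation under a policy $\pi$ is written $\favg(\pi)$.

\begin{definition}
A policy is \emph{admissible} if it chooses at most $k$ seeds, and at most one per time step. We write $\pi^*$ for an admissible policy maximizing $\favg$, and $\OPT_H$ for the optimal value when the horizon is $H$. Thus $\OPT_T=\favg(\pi^*)$.
\end{definition}

One seed per step is the convention of \citet{STV18}. Section~\ref{sec:limits} shows that dropping it for $\pi^*$ only makes \eqref{eq:claimed} fail by more.

\section{Marginal Gains through Layered Graphs}

\noindent\textbf{Layered graph representation}
Layer $t\in\{1,\dots,T\}$ contains a copy $v_t=(v,t)$ of every node $v$. Each edge $v_t\to v_{t+1}$ is \emph{live}. For $(u,v)\in\mathcal E$, each edge $u_t\to v_{t+1}$ is live independently with probability $p_{uv}$. We identify $\Phi$ with these edge states. Let $\CR(\CS)$ be the set of copies reachable from $\CS$ along live edges, including $\CS$ itself. Node $v$ is active at time $t$ exactly when $v_t\in\CR(\CS)$, so
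\[
\tilde f(\CS,\Phi)=|\CR(\CS)|,\qquad \CR(\CS)=\bigcup_{y\in\CS}\CR(y).
\]

We run all policies on the same $\Phi$. Let $\CF_t$ be generated by the states of all edges within layers $1,\dots,t$, together with any private coins of the policies. Every decision at time $t$ is determined by $\CF_t$, and the edges beyond layer $t$ are independent of $\CF_t$.

\begin{definition}
The marginal gain of $v\in\CV$ at time $t$, given an active set $A\subseteq\CV$, is
\[
\Delta_t(v\mid A)=\E\,\bigl|\CR(v_t)\setminus\CR(A\times\{t\})\bigr|.
\]
\end{definition}

The first lemma confirms that this is the conditional expected benefit of seeding $v$, whatever history led to $A$.

\begin{lemma}\label{lem:markov}
Suppose that a node $x$ and a set $\CS$ of seeds in layers $1,\dots,t$ are determined by $\CF_t$. With $A=\{u:u_t\in\CR(\CS)\}$, we have
$\E\bigl[\,|\CR(x_t)\setminus\CR(\CS)|\bigm|\CF_t\bigr]=\Delta_t(x\mid A)$.
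\end{lemma}
\begin{proof}
A path from $\CS$ to a layer $s\ge t$ meets layer $t$, so $\CR(x_t)\setminus\CR(\CS)=\CR(x_t)\setminus\CR(A\times\{t\})$. Given $\CF_t$, both $x$ and $A$ are fixed, while the edges beyond layer $t$ keep their original law.
\end{proof}

The second lemma states the adaptive monotonicity and submodularity inequalities of \citet{STV18}, since a longer history has a later time and a larger active set.

\begin{lemma}\label{lem:shift}
If $t\le s$ and $A\subseteq B$, then $0\le\Delta_s(v\mid B)\le\Delta_t(v\mid A)$.
\end{lemma}
\begin{proof}
Removing a larger set leaves fewer elements, so $0\le\Delta_s(v\mid B)\le\Delta_s(v\mid A)$. The probabilities do not depend on time, so layers $s,\dots,T$ have the same law as layers $t,\dots,T-(s-t)$. Hence $\Delta_s(v\mid A)$ is the expected size of the part of $\CR(v_t)\setminus\CR(A\times\{t\})$ in the latter layers, which is at most $\Delta_t(v\mid A)$.
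\end{proof}

\section{Corrected Guarantees for the Myopic Adaptive Greedy Strategy}

\noindent\textbf{Myopic adaptive greedy policy}
Algorithm~\ref{alg} describes $\pig$ in our notation. Active nodes have gain $0$ and inactive nodes have gain at least $1$, so it seeds an inactive node whenever there is one. Ties are broken arbitrarily.

\begin{algorithm}[h]
\caption{The greedy policy $\pig$ of \citet{STV18}}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1$ \textbf{to} $k$}
\STATE Observe the current active set $A$
\STATE Seed a node in $\argmax_{v\in\CV}\Delta_t(v\mid A)$
\STATE If $t<T$, let the diffusion advance by one step
\ENDFOR
\STATE Let the diffusion continue until time $T$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantees}

Let $C_t$ be the set of copies, in all layers, reachable from the first $t$ greedy seeds. Put $G_t=\E|C_t|$, so that $G_0=0$ and $G_k=\favg(\pig)$. The greedy step at time $t$ pays for any one seed that a competitor places at time $t$ or later.

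\begin{lemma}\label{lem:charge}
Let $1\le t\le k$. Let $y$ be the $j$-th seed of some policy, with $\CR(y)=\emptyset$ if that seed is not placed. If $y$ is never placed before time $t$, then
\[
\E\,|\CR(y)\setminus C_{t-1}|\ \le\ G_t-G_{t-1}.
\]
\end{lemma}
\begin{proof}
For $s\ge t$, put $A_s=\{u:u_s\in C_{t-1}\}$, so that $A_t\subseteq A_s$. Let $M=\max_v\Delta_t(v\mid A_t)\ge0$. The greedy rule and Lemma~\ref{lem:markov} give $\E M=G_t-G_{t-1}$. The event that $y$ is placed at time $s$ belongs to $\CF_s$. On this event, writing $y=x_s$, Lemmas~\ref{lem:markov} and~\ref{lem:shift} give
\[
\E\bigl[\,|\CR(y)\setminus C_{t-1}|\bigm|\CF_s\bigr]=\Delta_s(x\mid A_s)\le\Delta_t(x\mid A_t)\le M.
\]
Integrate over these disjoint events and sum over $s=t,\dots,T$.
\end{proof}

\begin{theorem}\label{thm:main}
On every instance of the modified IC model with myopic feedback,
\begin{align*}
\textup{(i)}\quad &\favg(\pig)\ge\tfrac12\,\favg(\pi^*),\\
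\textup{(ii)}\quad &\favg(\pig)\ge(1-1/e)\,\OPT_{T-k+1}\ge(1-1/e)\bigl(\favg(\pi^*)-(k-1)|\CV|\bigr).
\end{align*}
\end{theorem}
\begin{proof}
Let a policy $\pi$ have seeds $y^1,\dots,y^k$, in order of time. Every copy it reaches lies in $C_t$ or in some $\CR(y^j)\setminus C_t$. Hence, for $0\le t\le k$,
\begin{equation}\label{eq:cover}
\favg(\pi)\le G_t+\sum_{j=1}^k\E\,|\CR(y^j)\setminus C_t|.
\end{equation}

(i) The $j$-th seed of $\pi^*$ is never placed before time $j$, and $C_{j-1}\subseteq C_k$. By \eqref{eq:cover} with $t=k$ and Lemma~\ref{lem:charge},
\[
\favg(\pi^*)\le G_k+\sum_{j=1}^k(G_j-G_{j-1})=2G_k.
\]

(ii) Let $\pi$ wait until time $k$ and then follow an optimal policy for horizon $T-k+1$. Its value is $W=\OPT_{T-k+1}$, and Lemma~\ref{lem:charge} applies to each of its seeds for every $t\le k$. Thus \eqref{eq:cover} gives $W\le G_{t-1}+k(G_t-G_{t-1})$, that is,
\[
W-G_t\le(1-1/k)(W-G_{t-1}).
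\]
It follows that $W-G_k\le(1-1/k)^kW\le W/e$. Finally, stopping $\pi^*$ at time $T-k+1$ discards $k-1$ layers of $|\CV|$ copies each, so $W\ge\favg(\pi^*)-(k-1)|\CV|$.
\end{proof}

\subsection{Limits of the guarantees}\label{sec:limits}

A star is still valuable when seeded one step late, whereas a deep tree loses almost all its value. If the star is slightly better at time $1$, the greedy policy takes the two in the wrong order.

\begin{theorem}\label{thm:counter}
Let $T\ge4$, $2\le k\le T$ and $\varepsilon>0$. There is a graph with all probabilities equal to $1$ on which, however ties are broken,
\[
\frac{\favg(\pig)}{\favg(\pi^*)}\le\frac{T-1}{2T-3}+\varepsilon.
\]
Since $\frac{T-1}{2T-3}\le\frac35<1-1/e$, inequality \eqref{eq:claimed} is false. Since $\frac{T-1}{2T-3}\to\frac12$ as $T\to\infty$, the constant in Theorem~\ref{thm:main}(i) is the best possible.
\end{theorem}
\begin{proof}
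For an integer $d\ge2$, put $h_n=\sum_{i=0}^{n-1}(n-i)d^i$. This sequence is increasing, and $h_T=T+d\,h_{T-1}$. Take the disjoint union of
\begin{itemize}
\item a complete $d$-ary tree of depth $T-1$, directed away from its root $r$;
\item a star with $m=\lceil h_T/(T-1)\rceil$ leaves, directed away from its center $c$.
\end{itemize}
A tree node seeded at time $t$ has at most $d^i$ descendants at distance $i$, and it activates them at time $t+i$. It therefore reaches at most $h_{T-t+1}$ copies, with equality for $r$. At time $1$, a leaf of the star reaches $T$ copies, while $c$ reaches $T+(T-1)m>h_T$.

So $c$ is the unique first greedy choice. From time $2$ on, the whole star is active, and each further seed gains at most $h_{T-1}\le h_T/d$. Hence
\[
\favg(\pig)\le h_T+2T+(k-1)h_T/d.
\]
Seeding $r$ at time $1$ and $c$ at time $2$ is admissible, so
\[
\favg(\pi^*)\ge h_T+(T-1)+(T-2)m\ge\frac{2T-3}{T-1}\,h_T.
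\]
Divide the two bounds and let $d\to\infty$.
\end{proof}

These instances involve no randomness, so the conclusion does not depend on exactly what the feedback reveals.

\medskip\noindent\textbf{The gap in the original argument}
\citet{STV18} pass from the inequalities of Lemma~\ref{lem:shift} to \eqref{eq:claimed} by citing \citet{GK11}. The cited theorem requires a utility determined by the \emph{set} of chosen items and the realization, and a greedy rule that maximizes over \emph{all} items. If the items are nodes, the first requirement fails, because the value of $\{r,c\}$ depends on the order of seeding. If the items are the copies $v_t$, the second fails, because at time $2$ the best item is $r_1$, which can no longer be chosen. Running a competitor after the greedy policy delays it, and Theorem~\ref{thm:main}(ii) accounts for this delay.

\medskip\noindent\textbf{Competitors with several seeds per step}
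If $\pi^*$ is limited only by its total budget, Algorithm~\ref{alg} has no constant guarantee. Indeed, for $T\ge2$ take $k$ disjoint copies of the tree above. Seeding all roots at time $1$ gives $kh_T$, while $\pig$ obtains at most $h_T+(k-1)h_T/d$. The quotient of these bounds tends to $1/k$.

\section{Numerical Illustration}

The following instance can be checked by hand. Take $T=6$ and $d=10$, and round the number of leaves of the star up to $m=25{,}000$. Table~\ref{tab} lists the exact values of single seeds.

\begin{table}[h]
\centering
\begin{tabular}{lrrrrrr}
\toprule
Seeding time & 1 & 2 & 3 & 4 & 5 & 6\\
\midrule
Center $c$ & 125,006 & 100,005 & 75,004 & 50,003 & 25,002 & 1\\
Root $r$ (a best tree node) & 123,456 & 12,345 & 1,234 & 123 & 12 & 1\\
\bottomrule
\end{tabular}
\caption{Cumulative number of active nodes produced by one seed.}\label{tab}
\end{table}

The greedy policy starts with $c$. For every budget $2\le k\le6$, it collects at most
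\[
125{,}006+12{,}345+1{,}234+123+12+1=138{,}721.
\]
Seeding $r$ and then $c$ collects $123{,}456+100{,}005=223{,}461$. The ratio is below $0.621$, whereas $1-1/e>0.632$. This covers both conventions $k=T$ and $k=T-1$.

\section{Conclusions}

In the modified IC model, marginal gains decrease with time and with the active set, as \citet{STV18} asserted. This does not give a $(1-1/e)$-approximation, because an opportunity missed at one step may be worth almost nothing at the next. The worst-case ratio of the greedy policy, over all graphs, horizons and budgets, is exactly $1/2$. The factor $1-1/e$ holds against a horizon shorter by $k-1$ steps. We have not determined the exact ratio for each fixed pair $(k,T)$.

\section*{A. The original bound holds in the remaining cases}

\begin{claim}
If $k=1$ or $T\le3$, then $\favg(\pig)\ge\frac{19}{30}\favg(\pi^*)$. In particular, \eqref{eq:claimed} holds.
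\end{claim}
\begin{proof}
Write $G=G_k$, $O=\favg(\pi^*)$ and $n=|\CV|$. The case $n=1$ is trivial, so let $n\ge2$. Put $D_j=\max_v\Delta_j(v\mid\emptyset)$, so that $D_1=G_1\le G$. The $j$-th seed of $\pi^*$ is placed at time $j$ or later. Splitting according to that time and applying Lemmas~\ref{lem:markov} and~\ref{lem:shift} with $\CS=\emptyset$, we see that it reaches at most $D_j$ copies in expectation. Hence $O\le D_1+\dots+D_k$. This settles $k=1$. If $k=T=2$, then $D_2=1$ and $D_1\ge2$, so $O\le\frac32G$.

Now let $T=3$ and $k\ge2$. Let $b_i$ be the expected number of active nodes $i$ steps after seeding $v$ alone. Then
\[
\Delta_1(v\mid\emptyset)=1+b_1+b_2\ge1+2b_1=2\Delta_2(v\mid\emptyset)-1.
\]
Thus $D_2\le(D_1+1)/2$, and since $D_3=1$ we get $O\le\frac32(D_1+1)$.

Let $q$ be the probability that the first greedy seed activates every node by time $2$. In that event, greedy collects $2n+1$, which no admissible policy can exceed. Otherwise its second seed gains at least $1$, and it collects at least $1+2+2=5$ in total. Therefore $G\ge D_1+1-q$, and
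\[
O\le\tfrac32(G+q),\qquad G\ge qO+5(1-q).
\]
Suppose that $O>\frac{30}{19}G$. The first inequality gives $G<19q$, so $q>0$. The second then gives $(1-\frac{30}{19}q)G>5(1-q)\ge0$. Combining them yields $19q-30q^2>5(1-q)$, that is, $30q^2-24q+5<0$. This is impossible, because the discriminant is $576-600<0$.
\end{proof}

\end{document}
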